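# The Conditional Entropy Bound for Low-Density Parity-Check Codes: A Proof without Syndromes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sason and Wiechman bounded from below the conditional entropy of a uniformly chosen codeword of a binary linear code, given the output of a memoryless binary-input output-symmetric channel. Their bound depends on the code only through its rate and its parity-check degrees. This paper gives a short proof of the same bound. The output density is compared with an explicit product which has one factor per parity check, and the result follows from Jensen's inequality and the power series of $\ln(1+u)$. The argument also recovers the known extensions to redundant parity checks, independent parallel symmetric channels and punctured codes.

## 1 Introduction

A sparse parity-check matrix makes each iteration of a message-passing decoder cheap, but it also keeps the code away from capacity, whichever decoder is used. For low-density parity-check (LDPC) codes on memoryless binary-input output-symmetric (MBIOS) channels, this loss is quantified by a lower bound on the entropy of the codeword given the channel output. That bound is the main theorem of Sason and Wiechman [1, Theorem 2.1], and their bounds on achievable rates, bit error probability and parity-check density are derived from it. We consider two questions about its proof:

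*Question 1: Can the bound be obtained directly from the channel output, without first constructing a binary syndrome?*

*Question 2: Does such an argument extend to parallel channels and to linearly dependent parity checks?*

Gallager [2, Theorem 3.3] treated codes of constant check degree on the binary symmetric channel. He bounded the entropy of the received word through the entropies of its syndrome bits. Burshtein *et al.* [3] carried this over to MBIOS channels by taking hard decisions on the log-likelihood ratio (LLR). Sason and Urbanke [4] deduced that the parity-check density grows at least logarithmically in the inverse of the gap to capacity.

In [5], Wiechman and Sason removed the loss caused by hard decisions and proved the theorem stated in [1]. They pass to an equivalent channel whose output consists of the sign and the magnitude of the LLR, and decompose the entropy of this output. The signs are then described by a syndrome and an index within a coset, and the syndrome entropy is bounded bit by bit, given the magnitudes. The method is extended to parallel channels in [6]. The shortest account known to us is Sason's [7, Section II-C]; for a textbook treatment, see [8, Section 4.11]. Recently, Kudekar and Urbanke [9, Section 3] rederived the logarithmic growth of the mean check degree by an area argument. Their derivation concerns ensembles on which belief propagation succeeds, rather than the entropy of an individual code.

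We answer both questions affirmatively by choosing a suitable auxiliary output density. The tools are classical. Bounding mutual information with an auxiliary density goes back at least to Topsøe [10]; see also [11]. Our density is an analogue of the Riesz products of harmonic analysis [12, Chapter V], which have been used together with relative entropy in additive combinatorics [13]. Expanding a logarithm and pairing consecutive moments is familiar from the spin-glass analysis of codes; see, e.g., Montanari [14]. The contribution here is the resulting proof, which to our knowledge is new. The bounds themselves are those of [1], [5]–[7].

Section 2 contains the complete proof of the main theorem. Sections 3 and 4 treat parallel channels and punctured codes.

## 2 Results for an MBIOS Channel

This section states the bound, proves it, and recalls two consequences. Code bits are written as $\pm1$, so a parity check on a set $A$ of coordinates reads $\prod_{i\in A}x_i=1$. Information is measured in bits.

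The channel has capacity $C$ and a transition density satisfying $f(y|1)=f(-y|{-1})$. Densities are taken with respect to a measure $dy$ which is invariant under $y\mapsto -y$, so discrete and mixed outputs are included. The LLR is $L(y)=\ln\frac{f(y|1)}{f(y|-1)}$, and $a(l)\,dl$ denotes its law under the input $1$. This law may have atoms, including one at $+\infty$. As in [1], let

$$g_p\triangleq\int_0^\infty a(l)(1+e^{-l})\tanh^{2p}\Big(\frac l2\Big)\,dl,\qquad p\in\mathbb N .$$

*Theorem 2.1 (Sason and Wiechman [1]):* Suppose that $\mathbf X$ is uniformly distributed on a binary linear code of length $n$ and rate $R$, and that $\mathbf Y$ is the corresponding output of an MBIOS channel. Take any full-rank parity-check matrix of the code, and put $\Gamma(x)=\sum_k\Gamma_kx^k$, where $\Gamma_k$ is the fraction of its rows of weight $k$. Then

$$\frac{H(\mathbf X|\mathbf Y)}{n}\ \ge\ 1-C-(1-R)\left(1-\frac1{2\ln 2}\sum_{p=1}^\infty\frac{\Gamma(g_p)}{p(2p-1)}\right).\tag{1}$$

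*Proof.* Put $w(y)=\frac12\big(f(y|1)+f(y|{-1})\big)$ and $t(y)=\tanh\frac{L(y)}2\in[-1,1]$, discarding outputs with $w(y)=0$. Then $w$ is even and $t$ is odd, and

$$f(y|x)=w(y)\big(1+x\,t(y)\big),\qquad \int w\,t^{2p-1}\,dy=0,\qquad \int w\,t^{2p}\,dy=g_p .\tag{2}$$

For the last equality, note that the integral is twice its part over $\{L>0\}$, where $2w=f(\cdot|1)(1+e^{-L})$.

Let $A_1,\dots,A_m$ be the supports of the $m=n(1-R)$ rows of the matrix, and define

$$\tau_j(\mathbf y)=\prod_{i\in A_j}t(y_i),\qquad q(\mathbf y)=\prod_{i=1}^n w(y_i)\,\prod_{j=1}^m\big(1+\tau_j(\mathbf y)\big).\tag{3}$$

*Step 1: $q$ is a probability density.* Clearly $q\ge0$. Expand the second product in (3) into the terms $\prod_{j\in J}\tau_j$, where $J\subseteq\{1,\dots,m\}$. If $J$ is nonempty, the rows in $J$ have a nonzero sum modulo 2, so some $t(y_i)$ occurs in this term to an odd power. By (2), the integral over that $y_i$ vanishes. Only $J=\emptyset$ remains, and hence $\int q\,d\mathbf y=1$.

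*Step 2: the contribution of one check.* Given $\mathbf X=\mathbf x$, the outputs are independent. By (2), the moments of $t(Y_i)$ of orders $2p-1$ and $2p$ are then $x_ig_p$ and $g_p$, respectively. Since $\prod_{i\in A_j}x_i=1$,

$$\mathbb E\big[\tau_j(\mathbf Y)^{2p-1}\big]=\mathbb E\big[\tau_j(\mathbf Y)^{2p}\big]=g_p^{|A_j|}.$$

Substituting $u=\tau_j(\mathbf Y)$ in $\ln(1+u)=\sum_{p\ge1}\big(\frac{u^{2p-1}}{2p-1}-\frac{u^{2p}}{2p}\big)$ and taking expectations gives

$$\mathbb E\ln\big(1+\tau_j(\mathbf Y)\big)=\sum_{p=1}^\infty\frac{g_p^{|A_j|}}{2p(2p-1)}.\tag{4}$$

To justify the termwise integration, call the $p$-th bracket $b_p(u)$. On $[-1,1]$ we have $b_p'(u)=u^{2p-2}(1-u)\ge0$. Thus $\ln2-\ln(1+u)=\sum_p\big(b_p(1)-b_p(u)\big)$ is a series of nonnegative terms (equal to $+\infty$ at $u=-1$), and monotone convergence applies. In particular, the logarithm in (4) is integrable.

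*Step 3: comparison with the true output density.* Let $f_{\mathbf Y}$ be the density of $\mathbf Y$. By Jensen's inequality and Step 1, $\mathbb E\log_2\frac{q(\mathbf Y)}{f_{\mathbf Y}(\mathbf Y)}\le\log_2\int q\,d\mathbf y=0$. Replacing $f_{\mathbf Y}$ by $q$ in the definition of mutual information therefore gives

$$I(\mathbf X;\mathbf Y)\le\mathbb E\log_2\frac{\prod_i f(Y_i|X_i)}{q(\mathbf Y)}
=\sum_{i=1}^n\mathbb E\log_2\frac{f(Y_i|X_i)}{w(Y_i)}-\sum_{j=1}^m\mathbb E\log_2\big(1+\tau_j(\mathbf Y)\big).\tag{5}$$

By symmetry, the $i$-th term of the first sum does not depend on the law of $X_i$. It is thus the mutual information under a uniform input, which is $C$. Finally, insert (4), together with $I(\mathbf X;\mathbf Y)=nR-H(\mathbf X|\mathbf Y)$ and $\sum_jg_p^{|A_j|}=n(1-R)\Gamma(g_p)$. This yields

$$\frac{H(\mathbf X|\mathbf Y)}n\ge R-C+\frac{1-R}{2\ln2}\sum_{p=1}^\infty\frac{\Gamma(g_p)}{p(2p-1)},\tag{6}$$

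which is (1). $\blacksquare$

**Discussion:** The choice of $q$ is explained by the true output density. Averaging $\prod_i w(y_i)(1+x_it(y_i))$ over the code gives

$$f_{\mathbf Y}(\mathbf y)=\prod_{i=1}^n w(y_i)\,\sum_{B}\,\prod_{i\in B}t(y_i),$$

where $B$ runs over the supports of the dual codewords. When the checks are pairwise disjoint, the sum factors as $\prod_j(1+\tau_j)$. In that case $f_{\mathbf Y}=q$ and (1) is an equality. Step 1 shows that when the checks overlap, linear independence alone keeps this product normalized, and (5) needs nothing more.

Compared with [5] and [7, Section II-C], this observation replaces the equivalent channel and its randomized signs, the decomposition of the output entropy, the syndrome and coset index, and the subadditivity bound on the syndrome entropy. The moment calculation in Step 2 takes the place of Gallager's parity lemma and the expansion of the binary entropy function inside a multidimensional integral.

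The consequences for decoding follow as in [1]. Let $P_{\rm b}$ be the average error probability of the $nR$ information bits under any decoder, and let $h_2$ be the binary entropy function. Fano's inequality for each information bit and the concavity of $h_2$ give $H(\mathbf X|\mathbf Y)\le nR\,h_2(P_{\rm b})$. Together with (6), this proves the first corollary.

*Corollary 2.1:* In the setting of Theorem 2.1 with $R>0$, every decoder satisfies

$$h_2(P_{\rm b})\ge1-\frac CR+\frac{1-R}{2R\ln2}\sum_{p=1}^\infty\frac{\Gamma(g_p)}{p(2p-1)}.$$

*Corollary 2.2:* Consider a sequence of codes as in Theorem 2.1, on a fixed MBIOS channel with $C<1$. Suppose that the rates tend to $R$, that the fraction of checks of degree $k$ tends to $\Gamma_k$ for every $k$, and that $P_{\rm b}\to0$. Then

$$R\le1-\frac{1-C}{1-\sigma},\qquad\text{where }\ \sigma=\frac1{2\ln2}\sum_{p=1}^\infty\frac{\Gamma(g_p)}{p(2p-1)}.$$

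*Proof.* The left side of (6) tends to zero. Fatou's lemma for the nonnegative sum over $p$ and $k$ gives $(1-R)(1-\sigma)\ge1-C>0$, and the claim follows. $\blacksquare$

## 3 Parallel Channels

The proof above works equally well if each code bit has its own channel. If the checks are linearly dependent, $q$ only needs to be normalized. This gives the bound of [6, Proposition 3.1]. For a single channel, it is the version of (1) with the design rate $1-\frac mn$ in place of $R$ [7, Lemma 3].

*Theorem 3.1:* Suppose that $\mathbf X$ is uniformly distributed on a binary linear code of length $n$, defined by parity checks $A_1,\dots,A_m$ which need not be linearly independent. Let its bits be sent over independent MBIOS channels, where the channel of bit $i$ has capacity $C_i$ and moments $g_{i,p}$, defined as in Section 2. Then

$$H(\mathbf X|\mathbf Y)\ge n-m-\sum_{i=1}^nC_i+\frac1{2\ln2}\sum_{p=1}^\infty\frac1{p(2p-1)}\sum_{j=1}^m\prod_{i\in A_j}g_{i,p}.\tag{7}$$

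*Proof.* Define $q$ by (3), using in coordinate $i$ the functions $w_i$ and $t_i$ of the $i$-th channel. Let $r$ be the rank of the parity-check matrix. In Step 1, a set $J$ can contribute only if its rows sum to zero modulo 2. There are $2^{m-r}$ such sets. Each contributes a product of even moments, which lies in $[0,1]$, and the empty set contributes 1. Hence $Z=\int q\,d\mathbf y$ satisfies $1\le Z\le2^{m-r}$.

Step 2 holds with $\prod_{i\in A_j}g_{i,p}$ in place of $g_p^{|A_j|}$. Step 3, applied to the density $q/Z$, gives

$$I(\mathbf X;\mathbf Y)\le m-r+\sum_{i=1}^nC_i-\sum_{j=1}^m\mathbb E\log_2\big(1+\tau_j(\mathbf Y)\big).$$

Subtracting this from $H(\mathbf X)=n-r$ proves (7). $\blacksquare$

## 4 Punctured LDPC Codes

As in [1] and [6], puncturing can be modelled by an erasure channel in cascade with the communication channel. Letting the puncturing probability depend on the bit covers both random and intentional (degree-dependent) puncturing.

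*Corollary 4.1:* Let the code and $\mathbf X$ be as in Theorem 3.1. Suppose that bit $i$ is punctured with probability $\pi_i$, independently of everything else, and that the remaining bits are sent over one MBIOS channel with parameters $C$ and $g_p$. Let $\mathbf Y$ consist of the received values and the puncturing pattern. Then (7) holds with

$$C_i=(1-\pi_i)C,\qquad g_{i,p}=(1-\pi_i)g_p .$$

*Proof.* Bit $i$ sees an MBIOS channel with an additional erasure output of probability $\pi_i$, at which $t_i=0$. At every other output, $t_i=t$ and $w_i=(1-\pi_i)w$. The erasure output contributes neither to the capacity nor to the moments in (2), so both are multiplied by $1-\pi_i$. $\blacksquare$
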